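# GRAPH NEURAL NETWORK GENERALIZATION VIA INDEPENDENT LABELING: A SHORT PROOF OF THE STRUCTURAL-COMPLEXITY BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generalization gap of a two-layer graph neural network (GNN) can be bounded by its weight norms and the number of relations used in message passing. The existing proof combines a transductive Rademacher theorem, two applications of the contraction principle, and a node-by-node calculation. We give a short proof whose only external probabilistic tool is the Azuma–Hoeffding inequality. One random ordering of the nodes reduces the training split to independent coin flips. One elementary inequality then removes the loss and the output activation together, without a ghost sample. The argument covers all split sizes and improves all three constants. We also make the dependence on the range of the loss explicit, and show that this dependence, which the original statement omits, is necessary.

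## 1 INTRODUCTION

A graph neural network predicts the label of a node from information gathered along graph relations, so its generalization guarantees involve both its weights and its propagation operators. Anonymous (2027, Theorem 1) recently bounded the generalization gap in terms of *message-passing structural complexity*, the number of nonzero propagation weights in each layer. The bound is easy to state. However, its proof takes several pages of calculation and rests on a substantial theorem about sampling without replacement. This leads to the question studied here: *How little is needed to prove the structural-complexity bound from first principles?*

Existing arguments spend most of their effort on the dependence created by a training set of fixed size. El-Yaniv & Pechyony (2009), whose theorem underlies the bound, introduce a second random split and compare the pair with auxiliary independent variables. Shorter symmetrization arguments are known, but they lose a constant factor (Tolstikhin et al., 2014) or are presented for training and test sets of equal size (Tolstikhin et al., 2015). Neither gives the stated bound in full.

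To shorten the proof, we compare the training set directly with a set that contains each node independently. The two sets can be taken to be prefixes of the same random ordering, so they differ in few nodes. For the independent set, symmetrization and contraction reduce to a single inequality between two candidate predictors. The network then enters through one norm estimate and one second moment. No result of Anonymous (2027) or El-Yaniv & Pechyony (2009) is assumed.

## 2 PRELIMINARIES

**Notation.** Fix a graph on $V=\{1,\dots,n\}$, with labels $y_v$ and a feature matrix $X$ whose rows are $x_v^\top$. The training set $\mathcal S$ is a uniformly random subset of size $m$, where $1\le m<n$, and $\mathcal U=V\setminus\mathcal S$. We write
$$u=n-m,\qquad p=\frac mn,\qquad q=\frac un,\qquad Q=\frac1m+\frac1u=\frac{n}{mu}.$$
A predictor $f\in\mathbb R^n$ has training risk $\hat\epsilon(f)=\frac1m\sum_{v\in\mathcal S}\ell(f_v,y_v)$ and test risk $\epsilon(f)=\frac1u\sum_{v\in\mathcal U}\ell(f_v,y_v)$. Its *gap* is $\epsilon(f)-\hat\epsilon(f)$. The symbol $\|\cdot\|_2$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_0$ the number of nonzero entries.

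**Graph Neural Networks.** Given propagation operators $\Omega^{(1)},\Omega^{(2)}\in\mathbb R^{n\times n}$ and an entrywise activation $\sigma$, a two-layer GNN with scalar output is:
$$f=\sigma\big(\Omega^{(2)}z\big),\qquad z=\sigma\big(\Omega^{(1)}XW^{(1)}\big)W^{(2)}\in\mathbb R^n, \tag{1}$$
where $W^{(1)}$ is a matrix and $W^{(2)}$ is a vector. The structural complexity of layer $k$ is $\eta^{(k)}=\|\Omega^{(k)}\|_0$. We work under the hypotheses of Anonymous (2027).

**Assumption 1.** *The features and weights obey $\|x_v\|_2\le B$ and $\|W^{(k)}\|_2\le R_k$. Every entry of $\Omega^{(k)}$ lies in $[-1,1]$. The map $\sigma$ is 1-Lipschitz and vanishes at $0$, and each $\ell(\cdot,y)$ is $L$-Lipschitz.*

For fixed operators, their Theorem 1 asserts that, with probability at least $1-\delta$, all such networks satisfy:
$$\epsilon(f)\le\hat\epsilon(f)+LR_1R_2B\sqrt{2Q}\sqrt{\eta^{(1)}\eta^{(2)}}+c_1Q\sqrt{\min\{m,u\}}+c_2\sqrt{Q\log\tfrac1\delta}, \tag{2}$$
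where $c_1<5.05$ and $c_2<0.8$. The last two terms come from Theorem 1 of El-Yaniv & Pechyony (2009), applied to losses in $[0,1]$. Anonymous (2027) does not print this normalization, but Eq. (2) is false without a restriction on the loss range (Section 4).

**Generalization Theory for Transductive Learning.** Transductive Rademacher complexity was introduced by El-Yaniv & Pechyony (2009) and applied to GNNs by Oono & Suzuki (2020) and Esser et al. (2021). Wang et al. (2026) study edge-counting bounds for bounded losses. The reduction to sampling with replacement (Tolstikhin et al., 2014), followed by standard symmetrization, gives the larger coefficient $2n/(u\sqrt m)$ in place of $\sqrt{2Q}$. Yang (2026) obtains localized bounds using a modified log-Sobolev inequality.

Each step of our proof has a precedent.

- The coupling in Lemma 1 is the unbalanced form of one used by Tolstikhin et al. (2015), who credit Gross & Nesme (2010).
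- The martingale in Lemma 1 follows El-Yaniv & Pechyony (2009, Lemma 2) and Cortes et al. (2009).
- Replacing one coordinate at a time is the classical method for contraction (Ledoux & Talagrand, 1991; Meir & Zhang, 2003).
- Khribch & Chérief-Abdellatif (2026, Theorem 1 and Corollary 7) use the convex order to obtain contraction for general centered coefficients. For a centered Bernoulli variable, their dominating law is the three-point law in Lemma 2, so we do not claim that inequality as new.
- Viewing predictions as a fixed matrix times a bounded vector is the unlabeled-labeled representation of El-Yaniv & Pechyony (2009, Section 5).

Our contribution is a direct proof of Lemma 2 and the resulting short, complete derivation of Eq. (2).

## 3 INDEPENDENT LABELING AND GNN GENERALIZATION

In this section, we state two elementary lemmas and the bound that follows from them. Complete proofs are in Appendix A.

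### 3.1 From a Uniform Split to Independent Labeling

Let $\mathcal T\subseteq V$ contain each node independently with probability $p$. A set function that depends only slightly on each node is unlikely to be much larger at $\mathcal S$ than its mean at $\mathcal T$.

**Lemma 1.** *Let $\Phi:2^V\to\mathbb R$ change by at most $\frac12$ when one node is added or removed. For $0<\delta<1$, with probability at least $1-\delta$:*
$$\Phi(\mathcal S)\le\mathbb E\,\Phi(\mathcal T)+\frac32\sqrt m+\sqrt{\frac{1}{2Q}\log\frac1\delta}. \tag{3}$$

### 3.2 How the Structural Bound Follows

Since $Qp=1/u$ and $Qq=1/m$, the gap can be written as:
$$\epsilon(f)-\hat\epsilon(f)=Q\sum_{v\in V}\big(p-\mathbf 1_{\mathcal S}(v)\big)\,\ell(f_v,y_v). \tag{4}$$
Lemma 1 lets us replace these coefficients by the independent variables $\xi_v=p-\mathbf 1_{\mathcal T}(v)$, which are centered but generally asymmetric. El-Yaniv & Pechyony (2009, Remark 6) considered asymmetric coefficients as a way to avoid the ghost sample, and set them aside for lack of a contraction inequality. That obstacle disappears if the coefficients may change their distribution during contraction.

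**Lemma 2.** *Suppose $p\le\frac12$. Let $\zeta_1,\dots,\zeta_n$ be independent, taking the values $q,-q,0$ with probabilities $p,p,1-2p$. For every nonempty bounded $K\subset\mathbb R^n$ and all $L$-Lipschitz functions $\phi_v:\mathbb R\to\mathbb R$:*
$$\mathbb E\sup_{t\in K}\sum_v\xi_v\phi_v(t_v)\le L\,\mathbb E\sup_{t\in K}\sum_v\zeta_vt_v. \tag{5}$$

For a GNN we take $t=\Omega^{(2)}z$. The right-hand side is then bounded by Cauchy–Schwarz, which gives the main result.

**Theorem 1.** *Let $\mathcal F$ be the class of networks in Eq. (1) with fixed operators, under Assumption 1. Let $b>0$ be the length of an interval containing $\ell(f_v,y_v)$ for all $f\in\mathcal F$ and $v\in V$. For $0<\delta<1$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies:*
$$\epsilon(f)\le\hat\epsilon(f)+LR_1R_2B\sqrt{\frac{2}{\min\{m,u\}}}\sqrt{\eta^{(1)}\eta^{(2)}}+b\,\Delta, \tag{6}$$
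*where*
$$\Delta=\frac32\,Q\sqrt{\min\{m,u\}}+\frac1{\sqrt2}\sqrt{Q\log\frac1\delta}.$$
*In particular, for losses in $[0,1]$, Eq. (2) holds with $c_1=3/2$ and $c_2=1/\sqrt2$.*

The graph is finite and the predictions are bounded, so a finite $b$ always exists. Theorem 1 therefore covers every Lipschitz loss.

### 3.3 Implications of the Argument

Table 1 compares the two proofs, including the results that the earlier one imports.

*Table 1: Two derivations of Eq. (2). EP denotes El-Yaniv & Pechyony (2009).*

| Task | Earlier proof | This proof |
|---|---|---|
| Reach independent coefficients | Ghost permutation, four-valued auxiliary variables, and conditioning on two counts (EP, Lemma 4 and Appendix D) | Two prefixes of one ordering |
| Obtain high probability | Concentration theorem for partitions (EP, Lemma 2 and Appendix B) | Azuma–Hoeffding on the same ordering |
| Remove the loss and output activation | Contraction principle, invoked twice | One inequality, Eq. (9) |
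| Bound the network | Nodewise expansion (Anonymous, 2027, Eqs. (24)–(28)) | Two lines, Eqs. (10) and (11) |

The proof also shows where structural complexity enters. It is used only in the final relaxation $\|\Omega^{(1)}\|_2\|\Omega^{(2)}\|_F\le\sqrt{\eta^{(1)}\eta^{(2)}}$, so Eq. (6) remains true with the product of norms in its place. The two quantities can move in opposite directions. For a graph convolutional network (GCN) on an $r$-regular graph with self-loops added, the product of norms is $\sqrt{n/(r+1)}$, while the structural factor is $n(r+1)$.

### 3.4 Architectural Instantiations

The bounds for GCNs and graph attention networks (GATs) have an even shorter derivation. It suffices to compare each predictor with the zero predictor, which also allows unbounded losses such as the logistic and hinge losses.

**Corollary 1.** *Under Assumption 1, allow the operators to depend on $f$, and suppose that $\ell(0,y_v)\in[0,1]$ for all $v$. For $0<\delta<1$, with probability at least $1-\delta$, every such network satisfies:*
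$$\epsilon(f)\le\hat\epsilon(f)+LR_1R_2B\sqrt{Qn}\,\big\|\Omega_f^{(1)}\big\|_2\big\|\Omega_f^{(2)}\big\|_2+\Delta. \tag{7}$$

**Fixed Aggregation.** In a GCN, both operators equal the normalized adjacency matrix $\hat A$ with self-loops. Since $\|\hat A\|_2=1$ and $\|\hat A\|_0\ge n$, Eq. (7) implies the bound in Corollary 1 of Anonymous (2027).

**Attention-Based Aggregation.** Suppose that at most $\eta_\tau^{(k)}$ attention weights in layer $k$ reach a threshold $\tau$, and that neighborhoods in the undirected graph have at most $d_{\max}$ nodes. As in Anonymous (2027), split the operator at $\tau$. The large entries have Frobenius norm at most $(\eta_\tau^{(k)})^{1/2}$, and the small entries have row and column sums at most $d_{\max}\tau$. Hence $\|\Omega_f^{(k)}\|_2\le(\eta_\tau^{(k)})^{1/2}+d_{\max}\tau$, and Eq. (7) implies the bound in their Proposition 1.

## 4 THE ROLE OF THE LOSS RANGE

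Theorem 1 multiplies the sampling terms by the loss range $b$. We now show that this factor cannot be removed, even for a standard classification loss.

**Proposition 1.** *There are no universal constants $c_1,c_2$ for which Eq. (2) follows from Assumption 1 alone. With its structural term unchanged, the remaining terms must in general grow linearly in $b$, even for the logistic loss.*

Thus Eq. (2) has to be read with the normalization of the theorem from which it was derived. Theorem 1 proves it under that normalization and gives the correction for every other range.

## 5 CONCLUSION

We proved the structural-complexity bound for two-layer GNNs from one random ordering, one two-point inequality, and Cauchy–Schwarz. The proof needs no ghost sample or transductive Rademacher theorem, applies to every split size, and yields smaller constants.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

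## A THEORETICAL PRELIMINARIES AND PROOFS

### A.1 The Azuma–Hoeffding Inequality

We use the following standard form (McDiarmid, 1989, Section 6). Let $M_0,\dots,M_k$ be a martingale such that, given the past, $M_i$ lies in an interval of deterministic length $a_i$. Then, with probability at least $1-\delta$:
$$M_k\le M_0+\sqrt{\frac12\sum_{i=1}^ka_i^2\,\log\frac1\delta}. \tag{8}$$

### A.2 Proof of the Main Result

**Proof of Lemma 1.** Order the nodes uniformly at random as $\pi_1,\dots,\pi_n$, and draw $N\sim\mathrm{Binomial}(n,p)$ independently. Realize $\mathcal S$ as the first $m$ nodes and $\mathcal T$ as the first $N$. Both sets have the required distributions, and they differ in $|N-m|$ nodes. Therefore:
$$\mathbb E\,\Phi(\mathcal S)-\mathbb E\,\Phi(\mathcal T)\le\tfrac12\,\mathbb E|N-m|\le\tfrac12\sqrt{npq}\le\tfrac12\sqrt m.$$

Let $M_i=\mathbb E[\Phi(\mathcal S)\mid\pi_1,\dots,\pi_i]$ for $0\le i\le m$. Fix $\pi_1,\dots,\pi_{i-1}$ and two remaining nodes $v\ne w$. Exchanging $v$ and $w$ maps the orderings with $\pi_i=v$ bijectively to those with $\pi_i=w$. The exchange alters $\mathcal S$ only if $w$ occupies one of the last $u$ positions, which has probability $u/(n-i)$. In that case $\Phi(\mathcal S)$ changes by at most $1$. Hence, given the past, $M_i$ lies in an interval of length $a_i=u/(n-i)$.

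In particular, $\Phi(\mathcal S)=M_m\le M_{m-1}+1$. The earlier steps satisfy:
$$\sum_{i=1}^{m-1}a_i^2=\sum_{j=u+1}^{n-1}\frac{u^2}{j^2}\le u^2\int_u^n\frac{dx}{x^2}=\frac1Q.$$
Apply Eq. (8) to $M_{m-1}$, with $M_0=\mathbb E\,\Phi(\mathcal S)$. Since $1+\frac12\sqrt m\le\frac32\sqrt m$, Eq. (3) follows. □

**Proof of Lemma 2.** Take $\zeta$ independent of $\xi$. We replace $\xi_v\phi_v(t_v)$ by $L\zeta_vt_v$ one node at a time, and show that the expected supremum never decreases. Condition on the variables at all other nodes, and let $g(t)$ be the sum of their current terms.

Given $s,t\in K$, choose $\kappa\in\{L,-L\}$ with $\phi_v(t_v)-\phi_v(s_v)\le\kappa(t_v-s_v)$. Since $q=p+(1-2p)$, we have:
$$\begin{aligned}
&p\big[g(s)-q\phi_v(s_v)\big]+q\big[g(t)+p\phi_v(t_v)\big]\\
&\qquad\le p\big[g(s)-q\kappa s_v\big]+p\big[g(t)+q\kappa t_v\big]+(1-2p)\,g(t).
\end{aligned} \tag{9}$$
For either sign of $\kappa$, the right-hand side is at most $\mathbb E_{\zeta_v}\sup_{r\in K}[g(r)+L\zeta_vr_v]$. The supremum of the left-hand side over $s$ and $t$ equals $\mathbb E_{\xi_v}\sup_{r\in K}[g(r)+\xi_v\phi_v(r_v)]$, because $\xi_v$ is $-q$ with probability $p$ and $p$ with probability $q$. □

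**Proof of Theorem 1.** By rescaling and shifting the loss, assume that $b=1$ and $|\ell(f_v,y_v)|\le\frac12$. Exchanging $\mathcal S$ with $\mathcal U$ and negating the loss preserves the gap, so assume also that $m\le u$. Define:
$$\Phi(A)=\sup_{f\in\mathcal F}\sum_v\big(p-\mathbf 1_A(v)\big)\,\ell(f_v,y_v),\qquad A\subseteq V.$$
This function satisfies the hypothesis of Lemma 1, and by Eq. (4) the supremum of the gap is $Q\Phi(\mathcal S)$. Thus, with probability at least $1-\delta$, every gap is at most $Q\,\mathbb E\,\Phi(\mathcal T)+\Delta$.

Since $|\sigma(a)|\le|a|$ and $\|X\|_F\le B\sqrt n$, the vector $z$ in Eq. (1) satisfies:
$$\|z\|_2\le R_2\big\|\Omega^{(1)}XW^{(1)}\big\|_F\le R_1R_2B\sqrt n\,\big\|\Omega^{(1)}\big\|_2=:\rho. \tag{10}$$
Apply Lemma 2 with $\phi_v(a)=\ell(\sigma(a),y_v)$, taking $K$ to be the set of attainable vectors $\Omega^{(2)}z$. We obtain:
$$\mathbb E\,\Phi(\mathcal T)\le L\,\mathbb E\sup_{\|z\|_2\le\rho}\zeta^\top\Omega^{(2)}z=L\rho\,\mathbb E\big\|\zeta^\top\Omega^{(2)}\big\|_2\le L\rho\,q\sqrt{2p}\,\big\|\Omega^{(2)}\big\|_F, \tag{11}$$
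where the last step is Jensen's inequality with $\mathbb E[\zeta\zeta^\top]=2pq^2I$. Using $Qq=1/m$ and $pn=m$ gives:
$$Q\,\mathbb E\,\Phi(\mathcal T)\le LR_1R_2B\sqrt{\frac2m}\,\big\|\Omega^{(1)}\big\|_2\big\|\Omega^{(2)}\big\|_F.$$
The entries of $\Omega^{(k)}$ lie in $[-1,1]$, so $\|\Omega^{(k)}\|_2\le\|\Omega^{(k)}\|_F\le\sqrt{\eta^{(k)}}$. This proves Eq. (6). For losses in $[0,1]$, Eq. (2) follows because $1/\min\{m,u\}\le Q$. □

### A.3 Proofs of the Supplementary Results

**Proof of Corollary 1.** The gap is a linear combination of the losses, with coefficients $1/u$ on $\mathcal U$ and $-1/m$ on $\mathcal S$. This coefficient vector has Euclidean norm $\sqrt Q$. By Cauchy–Schwarz, the gap of $f$ exceeds that of the zero predictor by at most $L\sqrt Q\,\|f\|_2$, on every split. Eq. (10) gives:
$$\|f\|_2\le\big\|\Omega_f^{(2)}\big\|_2\|z\|_2\le R_1R_2B\sqrt n\,\big\|\Omega_f^{(1)}\big\|_2\big\|\Omega_f^{(2)}\big\|_2.$$
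Theorem 1, applied with both operators zero and $b=1$, bounds the gap of the zero predictor by $\Delta$ with probability at least $1-\delta$. □

**Proof of Proposition 1.** Take the complete graph with self-loops on $n=10$ nodes, with $m=5$. Let both operators be the all-ones matrix, let $x_v=1\in\mathbb R$, and let $\sigma$ be the identity. Label five nodes $+1$ and five nodes $-1$, and use $\ell(a,y)=\log(1+e^{-ya})$. Assumption 1 holds with $B=L=1$, and $\eta^{(1)}=\eta^{(2)}=100$.

Put $R=R_1R_2$. The networks are the constant predictors with values in $[-100R,100R]$. Since $\ell(a,-1)-\ell(a,+1)=a$, the loss range is $b=100R$. With probability $1/252$, the training set consists of the five positive nodes, and the predictor $f\equiv100R$ then has gap $b$.

The structural term in Eq. (2) equals $100R\sqrt{4/5}<0.9\,b$. For any fixed $\delta<1/252$, the remaining terms must therefore exceed $b/10$. In Eq. (2) they do not depend on $R$, so the inequality fails for large $R$. □
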